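# Effective Ensemble Size and the Minimax Transferability Error of Model Ensemble Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2025) bound the transferability error of an attack on $N$ dependent surrogate models by a Rademacher complexity and a divergence that measures how far the whole ensemble is from independence. Their bound vanishes only if this divergence is $o(N)$. We remove that requirement and determine optimal rates. For arbitrary bounded losses, we prove a bound that involves only the divergence of a subensemble. In their setting it is less than half of theirs. For neural networks, we prove that the error is $O(\epsilon\kappa/\sqrt n)$ whenever the ensemble average of each single bounded function obeys Bernstein's inequality with sample size $n$. Here $\epsilon$ is the attack radius and $\kappa$ is at most the product of the layers' Frobenius norms. There is no further dependence on depth, width or dimension. The resulting rate is $\epsilon\kappa/\sqrt{1+gN}$ for Markov ensembles with spectral gap $g$, and $\epsilon\kappa/\sqrt{k\ln(eN/k)}$ for $k$-wise independent ensembles. We prove matching lower bounds for all attack algorithms, including under every budget on the $k$-wise divergence.

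## 1 Introduction

An input perturbed to mislead one neural network often misleads others (Szegedy et al., 2013). Model ensemble attacks exploit this by maximizing the average loss of several surrogates and submitting the result to an unseen target (Liu et al., 2017; Dong et al., 2018). The surrogates are seldom independent. They may share a backbone, or be checkpoints of one training run.

Yao et al. (2025) gave a guarantee that allows for dependence. Let the loss lie in $[0,\beta]$, let $\alpha>1$, and put $\gamma=\alpha/(\alpha-1)$. Their main result, Theorem 4.3, states that with probability at least $1-\delta$ the transferability error satisfies

$$
TE\le 4\mathcal R_N(\mathcal Z)+\beta\sqrt{\frac{18\,\big(D_\alpha+\gamma\ln(4/\delta)+\ln 2\big)}{N}}. \tag{1}
$$

Here $\mathcal R_N(\mathcal Z)$ is a Rademacher complexity over the input space. The quantity $D_\alpha=(\alpha-1)^{-1}\ln H_\alpha$ is their Hellinger integral, written as a Rényi divergence between the joint law of all $N$ surrogates and the product of its marginals. For networks of depth $l$, their Lemma 4.2 bounds $\mathcal R_N(\mathcal Z)$ by $O(BT\sqrt{l/N})$, where $B$ bounds the input norm and $T$ is a product of Frobenius norms.

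The right side of (1) tends to zero only if $D_\alpha=o(N)$. This fails for every stationary Markov chain that is not i.i.d., and it can fail when every $k$ of the surrogates are independent. We therefore ask: *how many independent models is a dependent ensemble worth?*

Our answer uses three notions: the *subensemble divergence*, the *effective ensemble size* $n$, and the *input sensitivity* $\kappa\le T$. They lead to three results.

1. **Arbitrary losses.** The divergence of a subensemble suffices (Theorem 4.1). Taking the whole ensemble gives less than half of (1).
2. **Networks.** Concentration of single averages implies a uniform, dimension-free bound of order $\epsilon\kappa/\sqrt n$ (Theorem 4.4). This is our main theorem. It requires no absolute continuity and loses no logarithmic factor.
3. **Optimality.** The plain ensemble attack is minimax optimal, up to constants, under any bound on the $k$-wise divergence and under any spectral gap (Theorem 4.5).

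| Surrogates | Yao et al. (2025) | This paper (upper and lower bound) |
|---|---|---|
| $D_\alpha\le D$ | $BT\sqrt{l/N}+\beta\sqrt{(1+D)/N}$ | $\epsilon\kappa\min\{1,\sqrt{(1+D)/N}\}$ |
| Markov chain with gap $g$ | does not vanish unless i.i.d. | $\epsilon\kappa/\sqrt{1+gN}$ |
| $k$-wise independent | need not vanish | $\epsilon\kappa/\sqrt{k\ln(eN/k)}$ |
| pairwise independent | need not vanish | $\epsilon\kappa/\sqrt{\ln N}$ |

*Table 1. Transferability error for networks, omitting factors that depend only on $\alpha$ and $\delta$.*

## 2 Related Work

### 2.1 Ensemble Attacks and Their Theory

**Attacks.** Large ensembles are often built cheaply, by perturbing one network (Li et al., 2020) or by collecting weights along a training or sampling trajectory (Gubri et al., 2022a,b). Such constructions produce dependent surrogates.

**Guarantees.** The closest work is Yao et al. (2025), whose framework we adopt. Their treatment of dependence rests on the change of measure of Esposito and Mondelli (2024). Liu et al. (2024) derive an asymptotic $1/N$ rate at a nondegenerate optimum for i.i.d. surrogates, and point out that real ensembles are not i.i.d. Zheng et al. (2025) give a PAC-Bayes bound, also for i.i.d. surrogates, that allows a shift between the surrogate and target distributions. We do not study such a shift.

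### 2.2 Uniform Convergence under Dependence

Existing uniform bounds use nearly independent blocks (Yu, 1994; Mohri and Rostamizadeh, 2008), covers by independent subsets (Janson, 2004; Usunier et al., 2005), or Dobrushin's condition. Under the last of these, Chen et al. (2026) recently obtained sharp rates for VC classes. All these conditions restrict the joint law of many variables at once.

For a *single* function, concentration is known under limited independence (Bellare and Rompel, 1994; Schmidt et al., 1995) and under a spectral gap (Lezaud, 1998; Paulin, 2015; Jiang et al., 2018). For general classes such concentration does not imply uniform convergence, as Example 3 shows. Theorem 4.4 shows that it does for network losses. To our knowledge, this implication and the rates of Theorem 4.5 under dependence are new. For independent surrogates, the rate $\epsilon\kappa/\sqrt N$ already follows from vector contraction (Maurer, 2016; Foster et al., 2018).

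## 3 Key Definitions: Subensemble Divergence, Effective Size, and Input Sensitivity

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. The constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$. Unmarked vector norms are Euclidean.

### 3.1 Ensemble Attack and Transferability Error

Fix a clean example $(\hat x,y)$ and a compact attack region $\mathcal B\subseteq\{x\in\mathbb R^d:\|x-\hat x\|\le\epsilon\}$. Write $\ell_\theta(x)=\ell(f(\theta;x),y)$ for the loss of the model with parameter $\theta\in\Theta$, and let $P$ be the law of the target's parameter. We assume that $\ell_\theta(x)$ is measurable in $\theta$ and continuous in $x$, and that $\sup_{x\in\mathcal B}|\ell_\theta(x)|$ is $P$-integrable.

The surrogates $\theta_1,\dots,\theta_N$ have an arbitrary joint law whose marginals average to $P$. Put

$$
P\varphi=\int\varphi\,dP,\qquad P_N\varphi=\frac1N\sum_{i=1}^N\varphi(\theta_i),\qquad L_P(x)=P\ell_\theta(x),\qquad L_E(x)=P_N\ell_\theta(x).
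$$

Let $x^*$ maximize $L_P$ on $\mathcal B$. The ensemble attack returns a maximizer $x_E$ of $L_E$. Following Yao et al. (2025), the *transferability error* is $TE(x)=L_P(x^*)-L_P(x)$.

With $\Delta=L_E-L_P$, every $x\in\mathcal B$ satisfies

$$
TE(x)\le \big[L_E(x_E)-L_E(x)\big]+\Delta(x)-\Delta(x^*). \tag{2}
$$

The bracket is the optimization error, and it vanishes at $x=x_E$.

### 3.2 Subensemble Divergence

Let $D_\alpha(\mu\|\nu)=(\alpha-1)^{-1}\ln\int(d\mu/d\nu)^\alpha d\nu$, with value $\infty$ unless $\mu\ll\nu$.

**Definition 3.1 (Subensemble Divergence).** A *design of size $k$* is a random tuple $I=(I_1,\dots,I_k)\in[N]^k$, independent of the surrogates, such that $\frac1k\sum_j\Pr(I_j=i)=\frac1N$ for every $i$. Let $\mu_I$ be the law of $\theta_I=(\theta_{I_1},\dots,\theta_{I_k})$, and let $\nu_I$ be the product of its marginals. We set $D_\alpha(I)=D_\alpha(\mu_I\|\nu_I)$. When $I$ is a uniformly random tuple of $k$ distinct indices, we write $D^{(k)}_\alpha$.

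The marginals of $\nu_I$ average to $P$, and $\nu_I=P^{\otimes k}$ for the uniform design. The design $I=(1,\dots,N)$ gives the divergence in (1). Identically distributed, $k$-wise independent surrogates have $D_\alpha^{(k)}=0$.

### 3.3 Effective Ensemble Size

**Definition 3.2 (Effective Size).** The ensemble has *effective size at least* $n>0$ if the following holds. For every measurable $\varphi:\Theta\to[-b,b]$ with $P\varphi^2\le v^2$, and every $s\ge1$,

$$
\Pr\Big(|P_N\varphi-P\varphi|>v\sqrt{s/n}+bs/n\Big)\le2e^{-s}.
$$

This condition concerns one fixed function at a time. It does not involve the loss or the attack region.

### 3.4 Input Sensitivity

**Definition 3.3 (Input Sensitivity).** The models have *input sensitivity at most* $\kappa$ if there are matrices $A_\theta$, measurable in $\theta$, such that $\|A_\theta\|_F\le\kappa$ and

$$
|\ell_\theta(x)-\ell_\theta(x')|\le\|A_\theta(x-x')\|\qquad\text{for all }\theta\in\Theta,\ x,x'\in\mathcal B. \tag{3}
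$$

Suppose a model begins with a linear layer $W_1$, and the rest of it, including the loss, is $\Lambda$-Lipschitz. Then (3) holds with $A_\theta=\Lambda W_1$, whatever the architecture. For a multilayer perceptron with 1-Lipschitz activations and loss, this gives

$$
\|A_\theta\|_F\le\|W_1\|_F\prod_{j=2}^l\|W_j\|_{\rm op}\le\prod_{j=1}^l\|W_j\|_F .
$$

Thus $\kappa\le T$ when the norm bounds that define $T$ hold throughout $\Theta$.

## 4 Upper and Lower Bounds of Transferability Error

### 4.1 Upper Bound for Arbitrary Losses

For independent uniform signs $\sigma_j$, define

$$
\mathcal R(\theta_1,\dots,\theta_k)=\mathbb E_\sigma\sup_{x\in\mathcal B}\frac1k\sum_{j=1}^k\sigma_j\ell_{\theta_j}(x).
$$

We write $\mathbb E_I$ for the average over the design alone. The next theorem is proved in Appendix B.1.

**Theorem 4.1 (Subensemble Bound).** *Let the loss take values in $[0,\beta]$, let $I$ be a design of size $k$, and let $\alpha>1$. With probability at least $1-\delta$,*

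$$
TE(x_E)\le2\,\mathbb E_I\mathcal R(\theta_I)+\beta\sqrt{\frac{9\,\big(D_\alpha(I)+\gamma\ln(1/\delta)\big)}{2k}} .
$$

*Remark.* For $I=(1,\dots,N)$ we have $\mathcal R(\theta_I)\le\mathcal R_N(\mathcal Z)$, so the bound is less than half of (1). Other designs can give a vanishing bound when (1) is infinite (Example 1). Yao et al. symmetrize under the joint law, where swapping single coordinates with a ghost sample need not preserve the distribution. Our proof symmetrizes only under a product law.

The complexity term needs no depth factor. The following consequence of Maurer (2016) is proved in Appendix A.

**Lemma 4.2 (Complexity of Networks).** *Under (3),*

$$
\mathcal R(\theta_1,\dots,\theta_k)\le\frac{\sqrt2\,\epsilon}{k}\Big(\sum_{j=1}^k\|A_{\theta_j}\|_F^2\Big)^{1/2}.
$$

### 4.2 Upper Bound for Networks

Theorem 4.1 credits the ensemble with at most $k$ models. The effective size can be much larger. The proof of the next lemma is in Appendix B.2.

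**Lemma 4.3 (Effective Size of Dependent Ensembles).** *The effective size is at least $n$ in each of the following cases.*

*(a) For any design $I$ of size $k$ with $D_\alpha(I)<\infty$: $\ n=k/\big(2(\gamma+D_\alpha(I))\big)$.*

*(b) If $2\le k\le N$ and $D^{(k)}_\alpha\le D<1$: $\ n=c\min\{k\ln(eN/k),\ \ln(1/D)\}$, where $\ln(1/0)=\infty$.*

*(c) If the surrogates form a stationary Markov chain with spectral gap $g\in(0,1]$: $\ n=gN/36$. Here gap $g$ means that the kernel $K$ satisfies $\|K\varphi\|_{L^2(P)}\le(1-g)\|\varphi\|_{L^2(P)}$ whenever $P\varphi=0$.*

We can now state the main theorem, which is proved in Appendix B.3.

**Theorem 4.4 (Effective-size Bound).** *Suppose that the input sensitivity is at most $\kappa$ and the effective size is at least $n$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
TE(x_E)\ \le\ \sup_{x,x'\in\mathcal B}|\Delta(x)-\Delta(x')|\ \le\ C\,\epsilon\kappa\sqrt{\frac{\ln(2/\delta)}{n}} .
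$$

*Remark 1.* The loss may be unbounded, and the joint law may be singular with respect to the product of its marginals. By (2), an attack that maximizes $L_E$ only approximately satisfies the same bound plus its optimization error.

*Remark 2.* Definition 3.2 does not permit symmetrization, so contraction inequalities are unavailable. Direct chaining with Bernstein's inequality needs covers in the supremum norm, whose size depends on $d$. We instead truncate each link of the chain. We then control all the discarded parts together by Gaussian perturbations at several scales.

### 4.3 Minimax Transferability Error

For $2\le k\le N$ and $D\ge0$, define

$$
n^*=1+\frac{k}{1+D}+\min\Big\{k\ln\frac{eN}{k},\ \ln_+\frac1D\Big\},\qquad \ln_+=\max\{\ln,0\}.
$$

An *attack* is any map, possibly randomized, from $(\theta_1,\dots,\theta_N)$ to a point of $\mathcal B$. The next theorem is proved in Appendix B.4.

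**Theorem 4.5 (Minimax Rate).** *Let $\alpha>1$, and let $\mathcal B$ be the whole ball of radius $\epsilon$.*

*(i) If the input sensitivity is at most $\kappa$ and $D_\alpha^{(k)}\le D$, then $\mathbb E\,TE(x_E)\le C_\alpha\,\epsilon\kappa/\sqrt{n^*}$.*

*(ii) If $d\ge C_\alpha n^*$, there is a finite family of two-layer ReLU networks, with hinge loss and input sensitivity at most $\kappa$, that has the following property. For every attack there are a law $P$ and a joint law of the surrogates, with all marginals $P$ and $D^{(k)}_\alpha\le D$, under which the output $x$ satisfies*

$$
\Pr\Big(TE(x)\ge c_\alpha\,\epsilon\kappa/\sqrt{n^*}\Big)\ge\tfrac14 .
$$

*(iii) If the condition $D_\alpha^{(k)}\le D$ is replaced by the Markov condition of Lemma 4.3(c), then (i) and (ii) hold with $n^*=1+gN$, with universal constants, and with probability $1/8$ in (ii).*

**The full divergence.** For $k=N$ we have $n^*\asymp1+N/(1+D)$. So the factor $\sqrt{(1+D_\alpha)/N}$ in (1) cannot be improved if $D_\alpha$ is all that is known about the dependence.

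**The value of pairwise diversity.** For $k=2$ and $D=0$ we have $n^*\asymp\ln N$. Pairwise independence therefore drives the error to zero uniformly in the dimension. However, error $\eta\epsilon\kappa$ requires $\exp(\Theta(\eta^{-2}))$ such surrogates in the worst case, compared with $\Theta(\eta^{-2})$ independent ones. No condition on the laws of pairs that holds for all i.i.d. ensembles can guarantee a faster rate, whatever attack is used.

## 5 Examples

**Example 1 (Shared backbones).** Take $k$ independent groups of $N/k$ models. Each model has law $P$, and the dependence within a group is arbitrary. Then $D_\alpha$ can be infinite, as happens when $P$ has no atoms and a model is repeated. The design that independently picks one uniform member of each group has $D_\alpha(I)=0$. Theorem 4.1 then applies with sample size $k$.

**Example 2 (Checkpoints).** Model the checkpoints of a sampler by a stationary Markov chain. Since $D_\alpha$ dominates the Kullback–Leibler divergence, it is at least $N-1$ times the mutual information between $\theta_1$ and $\theta_2$. So (1) stays bounded away from zero unless consecutive checkpoints are independent. Theorem 4.4 gives $O(\epsilon\kappa/\sqrt{gN})$, with no assumption on the mixing time or the number of parameters.

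**Example 3 (The sensitivity assumption is needed).** Let $N>2$ be prime and $\Theta=\mathbb F_N^2$. Take the classical pairwise independent sample $\theta_i=U+iV$, with $U$ and $V$ independent and uniform (Joffe, 1974). Let $\mathcal B$ consist of one point with constant loss $1/2$ and, for each line $\mathcal L$, one point with loss $\mathbf 1\{\theta\in\mathcal L\}$.

All the surrogates lie on a line, so $TE(x_E)=1/2-1/N$. Yet the effective size is at least $c\ln N$. Also $\mathcal R(\theta_1,\dots,\theta_N)\le C\sqrt{\ln N/N}$, because $|\mathcal B|=N^2+N+1$. Hence no bound of the form $C(\mathcal R+\beta/\sqrt n)$ holds for arbitrary losses.

## 6 Conclusion

For networks of bounded input sensitivity, a dependent ensemble is worth at least as many independent models in an attack as it is in estimating a single bounded average. This principle gives the minimax transferability error under $k$-wise divergence bounds and under spectral gaps. Our lower bounds use wide networks in dimension of order $n^*$, with small $\kappa$ but possibly large $T$. Faster rates may hold in low dimension or under a bound on $T$, and we leave this open.

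## A Proof of the Complexity Bound (Lemma 4.2)

Maurer (2016) proves the following. Let $S$ be countable, and let $\psi_j:S\to\mathbb R$ and $\phi_j:S\to\ell_2$ satisfy $\psi_j(x)-\psi_j(x')\le\|\phi_j(x)-\phi_j(x')\|$. Then, for independent uniform signs,

$$
\mathbb E\sup_{x\in S}\sum_j\sigma_j\psi_j(x)\le\sqrt2\,\mathbb E\sup_{x\in S}\sum_{j,r}\sigma_{jr}\phi_j(x)_r .
$$

Take $S$ dense in $\mathcal B$, $\psi_j=\ell_{\theta_j}$, and $\phi_j(x)=A_{\theta_j}(x-\hat x)$. Let $a_{jr}$ be the $r$-th row of $A_{\theta_j}$. The right side is at most

$$
\sqrt2\,\epsilon\,\mathbb E\Big\|\sum_{j,r}\sigma_{jr}a_{jr}\Big\|\le\sqrt2\,\epsilon\Big(\sum_j\|A_{\theta_j}\|_F^2\Big)^{1/2}.
$$

Dividing by $k$ proves the lemma. ∎

## B Proofs of the Main Results

We use three standard results.

**Bounded differences** (Boucheron et al., 2013, Theorem 6.2 and its proof). If a function $\Phi$ of $k$ independent variables changes by at most $a$ when one variable changes, then $\ln\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le\lambda^2ka^2/8$.

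**Bernstein's inequality** (Boucheron et al., 2013, Sections 2.4 and 2.8). Let $X_j$ be independent, with $|X_j|\le a$ and $\sum_j\mathbb EX_j^2\le V$. Put $Z=\sum_j(X_j-\mathbb EX_j)$. Then

$$
\ln\mathbb Ee^{\lambda Z}\le\Psi(\lambda):=\frac{V\lambda^2}{2(1-a\lambda/3)}\qquad(0<\lambda<3/a).
$$

We have $\sup_\lambda(\lambda t-\Psi(\lambda))=S$ at $t=\sqrt{2VS}+aS/3$. Also, $\|Z\|_{L^p}\le C(\sqrt{Vp}+ap)$ for $p\ge2$.

**Majorizing measures** (Talagrand, 2014, Chapter 2). Let $(X_x)_{x\in\mathcal B}$ be a centered Gaussian process with pseudometric $\|X_x-X_{x'}\|_{L^2}$. There are sets $\mathcal B_j\subseteq\mathcal B$ with $|\mathcal B_0|=1$ and $|\mathcal B_j|\le2^{2^j}$ such that

$$
\sup_x\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,\mathcal B_j)\le C\,\mathbb E\sup_xX_x .
$$

### B.1 Proof of Theorem 4.1

We combine averaging over subsamples (Hoeffding, 1963; Janson, 2004) with the change of measure of Esposito and Mondelli (2024). For bounded measurable $F:\Theta^k\to\mathbb R$, Jensen's and Hölder's inequalities give

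$$
\ln\mathbb E\,e^{\mathbb E_IF(\theta_I)}\le\ln\int e^Fd\mu_I\le\frac1\gamma\Big(D_\alpha(I)+\ln\int e^{\gamma F}d\nu_I\Big). \tag{4}
$$

For $\vartheta\in\Theta^k$, define

$$
G(\vartheta)=\sup_{x\in\mathcal B}\Big[\frac1k\sum_{j=1}^k\big(\ell_{\vartheta_j}(x)-\ell_{\vartheta_j}(x^*)\big)-L_P(x)+L_P(x^*)\Big],\qquad\Phi=G-2\mathcal R .
$$

By (2) and the definition of a design, $TE(x_E)\le\mathbb E_IG(\theta_I)$. It therefore suffices to bound $\mathbb E_I\Phi(\theta_I)$.

Under $\nu_I$ the coordinates are independent and their laws average to $P$. Symmetrization gives $\int G\,d\nu_I\le2\int\mathcal R\,d\nu_I$, since the terms $\sigma_j\ell_{\vartheta_j}(x^*)$ have mean zero and do not depend on $x$. Thus $\int\Phi\,d\nu_I\le0$.

Changing one coordinate changes $G$ by at most $2\beta/k$. To treat $\mathcal R$, replace $\ell$ by $\ell-\beta/2$, which leaves $\mathcal R$ unchanged. Deleting the $j$-th summand then lowers $\mathcal R$ by an amount in $[0,\beta/(2k)]$, where nonnegativity follows from Jensen's inequality in $\sigma_j$. So changing one coordinate changes $\mathcal R$ by at most $\beta/(2k)$, and $\Phi$ by at most $3\beta/k$.

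Apply (4) to $F=\lambda\Phi$ with $\lambda>0$, and use bounded differences:

$$
\Pr\big(\mathbb E_I\Phi(\theta_I)>t\big)\le\inf_{\lambda>0}\exp\Big(\frac{D_\alpha(I)}\gamma+\frac{9\gamma\lambda^2\beta^2}{8k}-\lambda t\Big)=\exp\Big(\frac{D_\alpha(I)}{\gamma}-\frac{2kt^2}{9\gamma\beta^2}\Big).
$$

Setting the right side equal to $\delta$ proves the theorem. ∎

### B.2 Proof of Lemma 4.3

Fix $\varphi,b,v,s$ as in Definition 3.2. We may assume $b,v>0$. Put $\bar\varphi=\varphi-P\varphi$ and $X=P_N\bar\varphi$, so that $|\bar\varphi|\le2b$ and $P\bar\varphi^2\le v^2$.

**(a)** Apply (4) to $F(\vartheta)=\frac{\lambda}{\gamma k}\sum_j\bar\varphi(\vartheta_j)$, and use Bernstein's inequality under $\nu_I$ with $V=v^2/k$ and $a=b/k$. This gives

$$
\Pr(X>t)\le\exp\Big(\frac{D_\alpha(I)+\Psi(\lambda)-\lambda t}{\gamma}\Big).
$$

Take $S=D_\alpha(I)+\gamma s$ and $t=v\sqrt{2S/k}+bS/(3k)$. Optimizing over $\lambda$ makes the right side $e^{-s}$. Since $S\le(\gamma+D_\alpha(I))s$, we have $t\le v\sqrt{s/n}+bs/n$. The same argument applies to $-\varphi$.

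**(b)** We use the moment method for limited independence (Bellare and Rompel, 1994; Schmidt et al., 1995). Let $m=\min\{k\ln(eN/k),\ln(1/D)\}$, so that $m\le N$. Let $I$ be the uniform design. Since $D_\alpha$ dominates the Kullback–Leibler divergence, Pinsker's inequality shows that $\mu_I$ is within total variation distance $e^{-m/2}$ of $P^{\otimes k}$.

For even $p\le k$, write $\mathbb EX^p=\mathbb E\prod_{j=1}^p\bar\varphi(\theta_{U_j})$, with $U_j$ independent and uniform on $[N]$. Condition on which of the $U_j$ coincide. Their distinct values then form a uniform tuple of at most $k$ distinct indices, so the law of the corresponding surrogates is a marginal of $\mu_I$. Hence $\mathbb EX^p$ differs from its value for i.i.d. surrogates by at most $2e^{-m/2}(2b)^p$. Bernstein's moment bound gives

$$
\|X\|_{L^p}\le C\Big(v\sqrt{p/N}+bp/N+be^{-m/(2p)}\Big).
$$

By Markov's inequality, $|X|\le e^{s/p}\|X\|_{L^p}$ with probability at least $1-e^{-s}$. Let $k'=2\lfloor k/2\rfloor\ge k/2$, and consider three cases.

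- **$s\ge m/8$.** Then $|X|\le2b\le16bs/m$ always.
- **$s<m/8$ and $s\le k'$.** Take $p=2\lceil s/2\rceil$, so that $s\le p\le\min\{2s,k'\}$. Then $e^{s/p}\le e$, $p/N\le2s/m$, and $e^{-m/(2p)}\le2p/m\le4s/m$.
- **$k'<s<m/8$.** Take $p=k'$ and put $z=m/k'$. From $z\le2\ln(eN/k)$ we get $p/N\le e^{1-z/2}$. Also $e^{s/p}\le e^{z/8}$. Hence
$$
e^{s/p}\|X\|_{L^p}\le C\big(ve^{-z/8}+be^{-3z/8}\big)\le C\big(v/\sqrt z+b/z\big),
$$
and $1/z<s/m$.

In each case, $|X|\le C(v\sqrt{s/m}+bs/m)$ with probability at least $1-e^{-s}$. We may assume $C\ge1$ and take $n=m/C^2$.

**(c)** Inequalities of this form are known (Lezaud, 1998; Paulin, 2015; Jiang et al., 2018). We include a short proof in the style of Healy (2008).

Let $0<\lambda\le g/(4b)$, so that $|\lambda\bar\varphi|\le g/2$. Put $F_0=1$ and $F_{j+1}=K(e^{\lambda\bar\varphi}F_j)$. Let $a_j=PF_j$ and $r_j=\|F_j-a_j\|_{L^2(P)}$. By stationarity, $a_N=\mathbb Ee^{\lambda NX}$.

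We have $Pe^{\lambda\bar\varphi}\le1+\lambda^2v^2$ and $\|e^{\lambda\bar\varphi}-1\|_{L^2(P)}\le2\lambda v$. Writing $F_j=a_j+(F_j-a_j)$ therefore gives

$$
a_{j+1}\le(1+\lambda^2v^2)a_j+2\lambda vr_j,
$$

$$
r_{j+1}\le(1-g)\big(2\lambda va_j+e^{g/2}r_j\big)\le2\lambda va_j+(1-g/2)r_j .
$$

It follows that $a_j+(4\lambda v/g)r_j$ grows by a factor of at most $1+9\lambda^2v^2/g$ at each step. Thus $\mathbb Ee^{\lambda NX}\le\exp(9N\lambda^2v^2/g)$.

Chernoff's bound with $\lambda=\min\{\sqrt{gs/N}/(3v),\ g/(4b)\}$ yields

$$
\Pr\Big(X>6v\sqrt{s/(gN)}+4bs/(gN)\Big)\le e^{-s}.
$$

The same argument applies to $-\varphi$. ∎

### B.3 Proof of Theorem 4.4

The first inequality follows from (2). For the second, translate and rescale so that $\hat x=0$ and $\epsilon=\kappa=1$. Put

$$
\Sigma=P(A_\theta^\top A_\theta),\qquad\|u\|_\Sigma^2=u^\top\Sigma u=P\|A_\theta u\|^2 .
$$

Then $\operatorname{tr}\Sigma\le1$.

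Let $r=1+\ln(4/\delta)$, so that $r\le C\ln(2/\delta)$. If $n<r$ there is nothing to prove, because (3) gives $|\Delta(x)-\Delta(x')|\le4$. Otherwise, let $m=2^J$ be the largest power of two not exceeding $n/r$, and put $\tau=m^{-1/2}$. It suffices to prove the bound $C\tau$.

Apply Definition 3.2 with $rs$ in place of $s$. Since $rs\ge r+s-1$, we obtain

$$
\Pr\Big(|P_N\varphi-P\varphi|>v\sqrt{s/m}+bs/m\Big)\le\tfrac\delta2e^{-s}\qquad(s\ge1). \tag{5}
$$

The next lemma controls the parts that truncation will discard. Its proof is a multiscale form of the Gaussian perturbation argument of PAC-Bayes theory (Langford and Shawe-Taylor, 2002; Catoni and Giulini, 2017).

**Lemma B.1.** *With probability at least $1-\delta/2$, simultaneously for all $\|u\|\le2$ and all $t\ge\tau$,*

$$
(P_N+P)\big(\|A_\theta u\|-t\big)_+\le C\Big(\frac{\|u\|_\Sigma^2}{t}+\tau\sqrt{\frac\tau t}\Big).
$$

*Proof.* For each integer $i\ge0$ with $16^i\tau<2$, set

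$$
t_i=16^i\tau,\qquad\eta_i=8^i\tau,\qquad s_i=24/\eta_i^2 .
$$

Since $\eta_i=2^{-i}t_i<2^{1-i}$, we have $4/\eta_i^2>4^i$ and $s_i>6\cdot4^i$. Also $s_i/m=24\cdot64^{-i}$.

Fix $i$. For $w\in\mathbb R^d$, let $\varphi_w(\theta)=\mathbf 1\{\|A_\theta w\|>t_i\}$. Define the random set

$$
\mathcal W_i=\{w:\ P_N\varphi_w>2P\varphi_w+2s_i/m\}.
$$

Apply (5) with $v^2=P\varphi_w$ and $b=1$, and use $v\sqrt{s_i/m}\le v^2/2+s_i/(2m)$. This shows that each fixed $w$ lies in $\mathcal W_i$ with probability at most $\frac\delta2e^{-s_i}$.

Let $\Gamma_u$ be the Gaussian law with mean $u$ and covariance $\eta_i^2\,\mathrm{Id}$. By Fubini's theorem and Markov's inequality, $\Gamma_0(\mathcal W_i)\le e^{-s_i/2}$ except with probability $\frac\delta2e^{-s_i/2}$. Since $\sum_{i\ge0}e^{-3\cdot4^i}<1$, these inequalities hold for all $i$ with probability at least $1-\delta/2$. We work on this event.

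We have $\int(d\Gamma_u/d\Gamma_0)^2d\Gamma_0=e^{\|u\|^2/\eta_i^2}$. By the Cauchy–Schwarz inequality, every $u$ with $\|u\|\le2$ satisfies

$$
\Gamma_u(\mathcal W_i)\le\big(e^{4/\eta_i^2}e^{-s_i/2}\big)^{1/2}=e^{-4/\eta_i^2}\le e^{-4^i}\le6\cdot64^{-i}.
$$

Let $\zeta$ be a standard Gaussian vector. If $\|A_\theta u\|>t_i$, then by convexity at least one of $\|A_\theta(u\pm\eta_i\zeta)\|$ exceeds $t_i$. By symmetry, $\varphi_u\le2\int\varphi_w\,d\Gamma_u(w)$ pointwise on $\Theta$. Splitting the integral according to whether $w\in\mathcal W_i$ gives

$$
P_N\varphi_u\le4\int P\varphi_w\,d\Gamma_u(w)+\frac{4s_i}m+2\Gamma_u(\mathcal W_i).
$$

The variable $\|A_\theta\zeta\|^2$ is a weighted sum of squared standard Gaussians with total weight at most one. Hence $\mathbb E_\zeta\|A_\theta\zeta\|^6\le15$. The event $\|A_\theta(u+\eta_i\zeta)\|>t_i$ forces $\|A_\theta u\|>t_i/2$ or $\eta_i\|A_\theta\zeta\|>t_i/2$. By Markov's inequality,

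$$
\int P\varphi_w\,d\Gamma_u(w)\le\frac{4\|u\|_\Sigma^2}{t_i^2}+15\Big(\frac{2\eta_i}{t_i}\Big)^6=\frac{4\|u\|_\Sigma^2}{t_i^2}+960\cdot64^{-i}.
$$

Since $64^{-i}=(\tau/t_i)^{3/2}$, the last three displays prove

$$
P_N\mathbf 1\{\|A_\theta u\|>t\}\le C\Big(\frac{\|u\|_\Sigma^2}{t^2}+\Big(\frac\tau t\Big)^{3/2}\Big) \tag{6}
$$

at $t=t_i$. For any $t\in[\tau,2)$, choose $i$ with $t_i\le t<16t_i$. Monotonicity then gives (6) with a larger $C$. For $t\ge2$ the left side is zero.

Chebyshev's inequality gives (6) with $P$ in place of $P_N$. Integrating both bounds over the threshold from $t$ to $\infty$ proves the lemma. ∎

**The chain.** Apply the majorizing measure theorem to $X_x=\langle\Sigma^{1/2}\zeta,x\rangle$. Its pseudometric is $\|x-x'\|_\Sigma$, and $\mathbb E\sup_xX_x\le\sqrt{\operatorname{tr}\Sigma}\le1$. Let $\pi_jx$ be a point of $\mathcal B_j$ nearest to $x$ in this pseudometric. For every $x\in\mathcal B$,

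$$
\sum_{j\ge1}2^{j/2}\|\pi_jx-\pi_{j-1}x\|_\Sigma\le C,\qquad\|x-\pi_Jx\|_\Sigma\le C\tau. \tag{7}
$$

**The links.** We truncate at levels that depend on the scale, an idea from Ossiander (1987). For $1\le j\le J$ and $(p,q)\in\mathcal B_j\times\mathcal B_{j-1}$, put

$$
\omega=\omega_j(p,q)=2^{j/2}\|p-q\|_\Sigma+2^{(j-J)/2},\qquad t=\tau\,\omega\,2^{J-j}.
$$

Then $\|p-q\|_\Sigma\le\omega2^{-j/2}$ and $t\ge\tau2^{(J-j)/2}\ge\tau$. Let $h(\theta)=\ell_\theta(p)-\ell_\theta(q)$, and let $\bar h$ be $h$ clipped to $[-t,t]$.

By (3), $P\bar h^2\le\|p-q\|_\Sigma^2$. So (5), with $v=\omega2^{-j/2}$, $b=t$ and $s=2^{j+1}$, gives

$$
|(P_N-P)\bar h|\le(\sqrt2+2)\,\omega\tau
$$

except with probability $\frac\delta2\exp(-2^{j+1})$. There are at most $2^{(3/2)2^j}\le\exp(1.1\cdot2^j)$ pairs at level $j$, and $\sum_{j\ge1}\exp(-0.9\cdot2^j)<1$. So these bounds hold for all levels and pairs with probability at least $1-\delta/2$. We intersect this event with that of Lemma B.1.

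By (3), $|h-\bar h|\le(\|A_\theta(p-q)\|-t)_+$. Since $\tau^22^J=1$, we have

$$
\|p-q\|_\Sigma^2/t\le\omega\tau,\qquad\sqrt{\tau/t}\le2^{(j-J)/4}.
$$

Applying Lemma B.1 to the discarded part, we obtain

$$
|\Delta(p)-\Delta(q)|=|(P_N-P)h|\le C\tau\big(\omega_j(p,q)+2^{(j-J)/4}\big). \tag{8}
$$

**The sum.** Fix $x\in\mathcal B$. By (7), $\sum_{j=1}^J\omega_j(\pi_jx,\pi_{j-1}x)\le C$. Summing (8) over $j$ gives $|\Delta(\pi_Jx)-\Delta(\pi_0x)|\le C\tau$.

For the remainder, put $u=x-\pi_Jx$. Then (3), (7) and Lemma B.1 with $t=\tau$ give

$$
|\Delta(x)-\Delta(\pi_Jx)|\le2\tau+(P_N+P)\big(\|A_\theta u\|-\tau\big)_+\le C\tau .
$$

The point $\pi_0x$ does not depend on $x$. Hence $\sup_{x,x'}|\Delta(x)-\Delta(x')|\le C\tau$ with probability at least $1-\delta$. ∎

### B.4 Proof of Theorem 4.5

**Upper bounds.** Integrating Theorem 4.4 over $\delta$, and using the trivial bound $TE\le2\epsilon\kappa$, gives $\mathbb E\,TE(x_E)\le C\epsilon\kappa/\sqrt{1+n}$. By Lemma 4.3(a) and (b), we may take $n\ge c(n^*-1)/\gamma$. This proves (i). Lemma 4.3(c) gives the upper bound in (iii).

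**The networks.** Let $M\ge2$ and $d_0=\lceil16\ln M\rceil$. Two independent uniform points of $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product above $1/2$ with probability at most $e^{-d_0/8}\le M^{-2}$. By a union bound, there are unit vectors $e_1,\dots,e_M\in\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. For $d\ge d_0$, we regard them as vectors in $\mathbb R^d$.

For $\theta\in\Theta=\{0,1\}^M$, define

$$
\psi_j(x)=\big(\langle e_j,x-\hat x\rangle-\tfrac78\epsilon\big)_+,\qquad f(\theta;x)=\frac\kappa{\sqrt{d_0}}\sum_{j=1}^M\theta(j)\,\psi_j(x).
$$

With label $y=-1$, the hinge loss is $1+f(\theta;x)$.

For $j\ne j'$ we have $\|e_j+e_{j'}\|\le\sqrt3<7/4$, so at most one $\psi_j$ is positive at any point of $\mathcal B$. On $\mathcal B$, the sum therefore equals $\max_j\theta(j)\psi_j$, which is 1-Lipschitz in the first $d_0$ coordinates. So (3) holds with $A_\theta$ equal to $\kappa/\sqrt{d_0}$ times the projection onto these coordinates, and $\|A_\theta\|_F=\kappa$.

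**Reduction to identification.** Let $\rho\in(0,1]$. Under $P_j$, let the coordinates of $\theta$ be independent bits, with mean $(1+\rho)/2$ in coordinate $j$ and mean $1/2$ elsewhere. Comparing with the point $\hat x+\epsilon e_j$ shows that, under $P_j$,

$$
TE(x)\ge\frac{\rho\,\epsilon\kappa}{16\sqrt{d_0}}\qquad\text{whenever }\psi_j(x)=0. \tag{9}
$$

An attack thus yields a guess for $j$, namely the index, if there is one, whose $\psi$ is positive at the output. It suffices to construct admissible joint laws under which every guess for a uniformly random $j$ fails with probability at least $1/4$. Some fixed $j$ then has failure probability at least $1/4$.

We view the surrogates as the rows of an $N\times M$ binary matrix.

**Construction 1: exact $k$-wise independence.** We use the standard construction of $k$-wise independent bits from a Gilbert–Varshamov code. See Benjamini et al. (2012) on the probability that such bits all equal one.

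Let $r=\lceil k\log_2(eN/k)\rceil$. Choose $z_1,\dots,z_N\in\mathbb F_2^r$ in turn, so that each differs from all sums of at most $k-1$ earlier ones, including the empty sum. This is possible because

$$
\sum_{i=0}^{k-1}\binom{N-1}i<(eN/k)^k\le2^r .
$$

Any $k$ of these vectors are linearly independent. For uniform $\xi\in\mathbb F_2^r$, the bits $1+\langle z_i,\xi\rangle\bmod2$ are therefore fair and $k$-wise independent. Their law $Q$ gives the all-ones vector probability at least $2^{-r}$.

Take $\rho=1$ and $M=2^{r+1}$. Let column $j$ be all ones, and draw the other columns independently from $Q$. Any $k$ rows have law $P_j^{\otimes k}$, so $D_\alpha^{(k)}=0$.

The law of the matrix has density at most $2^r$ with respect to $Q^{\otimes M}$. Hence a guess succeeds with probability at most

$$
\frac{2^r}M\sum_{j=1}^MQ^{\otimes M}(\text{guess}=j)\le\frac12 .
$$

In this construction $d_0\le Ck\ln(eN/k)$.

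**Construction 2: a hidden decoy.** Given $j$, choose $j'\ne j$ uniformly and an independent uniform sign $\varsigma$. Given these, let all entries be independent, with mean $(1+\rho)/2$ in column $j$, mean $(1+\varsigma\rho)/2$ in column $j'$, and mean $1/2$ elsewhere. Averaging over $\varsigma$ shows that each row has law $P_j$.

Given $\varsigma=+1$, the law of the matrix depends only on the unordered pair $\{j,j'\}$. Every guess therefore fails with conditional probability at least $1/2$, and so with probability at least $1/4$.

The density of any $k$ rows with respect to $P_j^{\otimes k}$ is

$$
\bar Y=\frac1{M-1}\sum_{j'\ne j}Y_{j'},\qquad Y_{j'}=\frac12\sum_{\varsigma=\pm1}\prod_{i=1}^k\Big(1+\varsigma\rho\big(2\theta_i(j')-1\big)\Big).
$$

We bound $\mathbb E\bar Y^\alpha$ under $P_j^{\otimes k}$ in two cases.

If $M=2$, convexity and $1\pm\rho\le e^{\pm\rho}$ give $\mathbb E\bar Y^\alpha\le\cosh^k(\alpha\rho)\le e^{k\alpha^2\rho^2/2}$. Hence

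$$
D_\alpha^{(k)}\le\alpha\gamma k\rho^2 . \tag{10}
$$

If $\rho=1$, the $Y_{j'}$ are independent, have mean one, and lie in $[0,2^{k-1}]$. By Hoeffding's lemma,

$$
\mathbb E\bar Y^\alpha\le\mathbb Ee^{\alpha(\bar Y-1)}\le\exp\Big(\frac{\alpha^24^{k-1}}{8(M-1)}\Big),\qquad\text{so}\qquad D_\alpha^{(k)}\le\frac{\alpha\gamma4^k}{M-1}. \tag{11}
$$

**Choice of parameters.** Suppose first that $D\ge1$. Use Construction 2 with $M=2$ and $\rho^2=\min\{1,D/(\alpha\gamma k)\}$. It is admissible by (10). Here $d_0=12$. Since $n^*\ge\max\{1,k/(2D)\}$, we also have $\rho^2\ge1/(2\alpha\gamma n^*)$.

Suppose next that $D<1$. If $k\ln(eN/k)\le k+\ln(1/D)$, use Construction 1. Otherwise use Construction 2 with $\rho=1$ and $M=1+\lceil\alpha\gamma4^k/D\rceil$, which is admissible by (11). In both cases $\rho=1$ and

$$
d_0\le C_\alpha\min\{k\ln(eN/k),\ k+\ln(1/D)\}\le2C_\alpha n^* .
$$

In every case, (9) proves (ii).

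**Markov ensembles.** Consider the stationary chain that at each step draws a fresh model from $P$ with probability $g$, and otherwise repeats the current one. It has gap $g$. Its first $N$ states use at most $1+gN$ draws on average. By Markov's inequality, they use at most $N'=\lceil8(1+gN)\rceil$ draws with probability at least $7/8$.

An attack on this chain gives an attack on $N'$ i.i.d. surrogates: simulate the chain, and output $\hat x$ if the draws run out. Construction 1, with both $k$ and $N$ equal to $N'$, has i.i.d. rows and $d_0\le CN'$. So for some $P_j$, the simulated attack has error at least $c\epsilon\kappa/\sqrt{N'}$ with probability at least $1/4$. The attack on the chain has such an error with probability at least $1/4-1/8=1/8$. Since $N'\le9(1+gN)$, this completes the proof of (iii). ∎
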